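# PARTIAL RADEMACHER PENALTIES AND SHARP STRUCTURAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We introduce a penalty for structural risk minimization in which random signs are attached to only a part of the sample. In classification it is found by flipping some of the labels and counting the additional training errors. Oracle inequalities for Rademacher penalties usually contain a multiple of the expected sup-norm of the empirical process, or of a localized version of it. We replace this term by the actual excess risk of empirical risk minimization on a slightly smaller sample, with constant one. The result holds for every sieve of bounded function classes and every distribution. For a finite class, the remainder that depends on its size is of the order of the log-cardinality divided by the number of signs, rather than the square root of this ratio. A term of this kind is unavoidable. For VC-classes we also prove a version with fast rates, which adapts to an unknown margin condition.

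Index Terms: Structural Risk Minimization, Rademacher Penalty, Oracle Inequalities, Learning Curve, Margin Condition, Classification

**1. Complexity penalties and the risk of empirical minimizers.** Let $(X_j,Y_j)$, $j\ge1$, be independent copies of a random couple $(X,Y)$ in $S\times\{0,1\}$. A set $C\subset S$ has risk $L(C):=\mathbb P\{Y\ne I_C(X)\}$, and $L_n(C)$ denotes its error rate on the first $n$ examples. Given classes $\mathcal C_1,\mathcal C_2,\dots$, let $\hat C_{m,n}$ minimize $L_n$ on $\mathcal C_m$. Structural risk minimization returns $\hat C:=\hat C_{\hat m,n}$, where $\hat m$ minimizes the sum of $L_n(\hat C_{m,n})$ and a penalty.

Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002) based the penalty on the supremum of the Rademacher process. By Theorem 2.1 of Koltchinskii (2001), with probability at least $1-2\sum_m e^{-2t_m^2/3}$,

$$L(\hat C)\le\inf_m\Big[\inf_{C\in\mathcal C_m}L(C)+5\,\mathbb E\|L_n-L\|_{\mathcal C_m}+\frac{6t_m+2}{\sqrt n}\Big].\tag{1.1}$$

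Later work on the middle term went in two directions. One concerns better estimates of the supremum: see Fromont (2007), Kashlak (2016), and the bootstrap couplings of Chernozhukov, Chetverikov and Kato (2016), which are exact to first order for classes of VC type. The other localizes the supremum and leads to fast rates: see Lugosi and Wegkamp (2004), Bartlett, Bousquet and Mendelson (2005), Koltchinskii (2006) and Arlot and Bartlett (2011). In both, the benchmark is an *upper bound* on the risk of $\hat C_{m,n}$. For a class of VC-dimension $V$, this bound can exceed the risk by a multiple of $\sqrt{V/n}$.

One would rather use the risk itself as the benchmark. For resampling penalties this has been done, with a constant tending to one, in least squares problems on linear models (Arlot (2009), Lerasle (2012)). Boucheron and Massart (2011) took a step towards classification, but we know of no such inequality for a penalty in classification or for general classes. There is also an obstruction. Bartlett, Mendelson and Philips (2010) showed that, in general, the values of the functions on the sample do not determine the order of the excess risk of the empirical minimizer.

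We show that for VC-classes this obstruction is of second order. Fix $l\le n$ and flip each of the first $l$ labels independently with probability $1/2$. Let $\nu(\mathcal C)$ and $\tilde\nu(\mathcal C)$ be the smallest numbers of errors that $\mathcal C$ achieves on all $n$ examples before and after the flips. Our estimate of the risk of the empirical minimizer is

$$\frac{(\text{number of flips})+\nu(\mathcal C)-\tilde\nu(\mathcal C)}{l}.\tag{1.2}$$

Suppose that $\mathcal C_m$ has VC-dimension $V_m\in[1,n]$, put $d_m:=V_m\log(en/V_m)$, and let $l\le n/4$. Minimizing (1.2) plus a correction term gives, for every distribution,

$$\mathbb EL(\hat C)\le\inf_m\Big[\mathbb EL(\hat C_{m,n-2l})+K\Big(\frac{d_m}{l}+\sqrt{\frac{\log(em)}{l}}\Big)\Big].\tag{1.3}$$

Here and below, $K$ is a numerical constant that may change from line to line. For $l$ proportional to $n$, no term of order $\sqrt{V_m/n}$ is left. Section 2 proves the general form of (1.3). Section 3 replaces its last term by a fast rate, and Section 4 contains the longer proofs.

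Sample splitting satisfies inequalities like (1.3), without $d_m/l$, for a rule fitted on part of the data (Blanchard and Massart (2006)). It gives no guarantee for the minimizer on the whole sample, which is the rule that a penalty selects. For that rule an extra term is necessary (Proposition 2.7). We also do not consider rules outside the classes, such as that of Mathiasen, Qian and Zhivotovskiy (2026), which can improve on empirical minimization in the worst case.

Several of the ideas have antecedents. Perturbing the responses and refitting goes back at least to Ye (1998) and Efron (2004). Partly random labels were used by Garg, Balakrishnan, Kolter and Lipton (2021) and by Zhang, Harman, Guedj, Barr and Shawe-Taylor (2023). Rademacher processes with an offset appear in Liang, Rakhlin and Sridharan (2015). Montanari and Saeed (2022) recover the risk from the optimal value of a perturbed problem, as we do in Lemma 2.5.

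**2. Oracle inequalities for structural risk minimization with partial Rademacher penalties.** Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on a measurable space $S$, and let $P_n$ be the empirical measure of the first $n$ of them. Let $r_1,r_2,\dots$ be independent symmetric signs, independent of the data, and let $\mathbb E_r$ denote expectation over the signs. All function classes are countable, and the classes $\mathcal F$, $\mathcal F_m$ consist of measurable functions with values in $[0,1]$. Classification corresponds to $f_C(x,y):=I_{\{y\ne I_C(x)\}}$. We write

$$\Delta_n(\mathcal F):=\|P_n-P\|_{\mathcal F},\qquad R_n(\mathcal F):=\Big\|n^{-1}\sum_{j\le n}r_j\delta_{X_j}\Big\|_{\mathcal F}.$$

For $1\le l\le n$, the *partial Rademacher penalty* is

$$R_{n,l}(\mathcal F):=\frac1l\sup_{f\in\mathcal F}\Big[\sum_{j\le l}r_jf(X_j)-\sum_{l<j\le n}f(X_j)\Big]+\frac{n-l}{l}\inf_{f\in\mathcal F}P_nf.\tag{2.1}$$

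For $l=n$ it is the one-sided version of $R_n(\mathcal F)$. In classification, flipping the labels with $j\le l$ and $r_j=1$ shows that $\inf_{\mathcal F}P_n+R_{n,l}(\mathcal F)$ equals (1.2).

The benchmark is the excess risk of empirical minimization with $k$ observations:

$$\varepsilon_k(\mathcal F):=\mathbb E\lim_{\gamma\downarrow0}\inf\{Pf:\ f\in\mathcal F,\ P_kf\le\inf_{\mathcal F}P_k+\gamma\}-\inf_{\mathcal F}P.$$

Every minimizer $\hat f_k$ of $P_k$ satisfies $\varepsilon_k(\mathcal F)\le\mathbb EP\hat f_k-\inf_{\mathcal F}P$, however ties are broken.

To describe the remainder, let $\Pi$ be a partition of $\mathcal F$ into a finite number $|\Pi|$ of cells. Let $\mathcal D(\Pi)$ be the set of differences $f-g$ with $f,g$ in the same cell. Put

$$\rho_l(\mathcal F):=\inf_\Pi\Big[\mathbb ER_l(\mathcal D(\Pi))+\frac{\log|\Pi|}{l}\Big],\qquad\hat\rho_l(\mathcal F):=\inf_\Pi\Big[\mathbb E_rR_l(\mathcal D(\Pi))+\frac{\log|\Pi|}{l}\Big].$$

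The statistic $\hat\rho_l$ is measurable, since it is a Lipschitz function of the set $\{(f(X_j))_{j\le l}:f\in\mathcal F\}$ in the Hausdorff distance.

Let $\{\mathcal F_m:m\in\mathcal M\}$ be a countable sieve, not necessarily nested. For each $m$ fix integers $1\le l_m\le n_m$ and a number $t_m>0$, and write $\sigma_m:=(t_m+1)/\sqrt{l_m}$. The empirical and the ideal penalties are

$$\mathcal E(m):=R_{n_m,l_m}(\mathcal F_m)+K_1\big(\hat\rho_{l_m}(\mathcal F_m)+\sigma_m\big),\tag{2.2}$$

$$\mathcal I(m):=\min\Big\{\mathbb E\Delta_{n_m}(\mathcal F_m),\ \min_{1\le k\le n_m-2l_m}\Big[\varepsilon_k(\mathcal F_m)+\frac{K_2n_m}{n_m-k}\rho_k(\mathcal F_m)\Big]\Big\}+K_2\big(\rho_{l_m}(\mathcal F_m)+\sigma_m\big),\tag{2.3}$$

where an empty minimum is $+\infty$. Let $\hat m$ and $\hat f\in\mathcal F_{\hat m}$ satisfy, for some $\delta\ge0$,

$$P_{n_{\hat m}}\hat f+\mathcal E(\hat m)\le\inf_m\Big[\inf_{\mathcal F_m}P_{n_m}+\mathcal E(m)\Big]+\delta.\tag{2.4}$$

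Set $\bar\delta:=\sup_m\delta n_m/l_m$.

**2.1. Theorem.** *There are numerical constants $K_1,K_2$ such that, for every sieve and every $P$,*

$$\mathbb P\Big\{P\hat f>\inf_m\big[\inf_{\mathcal F_m}P_{n_m}+\mathcal E(m)\big]+\bar\delta\Big\}\le\sum_me^{-2t_m^2},\tag{2.5}$$

$$\mathbb P\Big\{P\hat f>\inf_m\Big[\inf_{\mathcal F_m}P+\mathcal I(m)+\frac{2t_m\sqrt{n_m}}{l_m}\Big]+\bar\delta\Big\}\le2\sum_me^{-2t_m^2},\tag{2.6}$$

*and*

$$\mathbb EP\hat f\le\inf_m\big[\inf_{\mathcal F_m}P+\mathcal I(m)\big]+\bar\delta+K_2\sum_m\frac{e^{-2t_m^2}}{\sqrt{l_m}}.\tag{2.7}$$

We use two standard facts. The first is the bounded differences inequality (McDiarmid (1989)). If a function of $n$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by more than $ct\sqrt n$ with probability at most $e^{-2t^2}$. The second is symmetrization (van der Vaart and Wellner (1996), Section 2.3): for any bounded class $\mathcal D$,

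$$\frac12\,\mathbb E\Big\|n^{-1}\sum_{j\le n}r_j(\delta_{X_j}-P)\Big\|_{\mathcal D}\le\mathbb E\Delta_n(\mathcal D)\le2\,\mathbb ER_n(\mathcal D).\tag{2.8}$$

We also need a Gaussian comparison whose error does not grow with the number of summands.

**2.2. Lemma.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $[-1,1]^p$, with sum $Z$. Let $G$ be a centered Gaussian vector with the covariance of $Z$. For all $b\in\mathbb R^p$,*

$$\big|\mathbb E\max_i(b_i+Z_i)-\mathbb E\max_i(b_i+G_i)\big|\le200\log p.$$

Comparisons of this kind, with errors that grow with $n$, follow from Lindeberg's method and the soft maximum; see Chatterjee (2005) and, for related estimates, Sharma (2023). For probabilities of rectangles, sharp bounds without assumptions on the correlations were obtained by Chernozhukov, Chetverikov, Kato and Koike (2026). Lemma 2.2 serves here as a tool and we claim no priority for it. A complete proof is in Section 4.

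**2.3. Lemma.** *For every bounded function $b$ on $\mathcal F$, every $l\ge1$ and all $1\le k\le n$,*

$$\Big|\mathbb E\sup_f\big[(P-P_l)f+b(f)\big]-\mathbb E\sup_f\Big[\frac1l\sum_{j\le l}r_j(f(X_j)-Pf)+b(f)\Big]\Big|\le400\rho_l(\mathcal F),\tag{2.9}$$

$$\Big|\mathbb E\sup_f\big[(P-P_n)f+b(f)\big]-\mathbb E\sup_f\big[\sqrt{k/n}\,(P-P_k)f+b(f)\big]\Big|\le400\rho_k(\mathcal F).\tag{2.10}$$

*Proof.* Fix $\Pi$. Choose $f_i$ in the $i$th cell, and let $b_i$ be the supremum of $b$ on that cell. For a linear functional $Q$,

$$\big|\sup_f[Qf+b(f)]-\max_i[Qf_i+b_i]\big|\le\|Q\|_{\mathcal D(\Pi)}.$$

By (2.8), passing to the finite maxima costs at most $6\mathbb ER_l(\mathcal D(\Pi))$ in (2.9). In (2.10) it costs at most $4\mathbb ER_k(\mathcal D(\Pi))$, since $\mathbb E\Delta_n\le\mathbb E\Delta_k$ by Jensen's inequality.

In each case the two resulting random vectors have the same covariance. Their independent centered summands are bounded by $1/l$ in the first case and by $1/k$ in the second. By Lemma 2.2, the expected maxima differ by at most $400\log|\Pi|/l$ and $400\log|\Pi|/k$, respectively. Take the infimum over $\Pi$. □

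The next lemma, also proved in Section 4, shows that the error in (2.9) can be estimated from the data.

**2.4. Lemma.** $\ \mathbb E\hat\rho_l(\mathcal F)\le\rho_l(\mathcal F)\le K\big(\mathbb E\hat\rho_l(\mathcal F)+l^{-1/2}\big)$.

The link between the penalty and the risk is the random variable

$$\Gamma_{n,l}(\mathcal F):=\sup_{f\in\mathcal F}\Big[Pf-\frac nl\big(P_nf-\inf_{\mathcal F}P_n\big)\Big],$$

defined for real $l\in(0,n]$. It is nondecreasing in $l$ and bounds the risk of every minimizer of $P_n$.

**2.5. Lemma.** *We have $\mathbb E\Gamma_{n,l}(\mathcal F)\le\inf_{\mathcal F}P+\mathbb E\Delta_n(\mathcal F)$. Moreover, for all integers $1\le k\le n-2l$,*

$$\mathbb E\Gamma_{n,l}(\mathcal F)\le\inf_{\mathcal F}P+\varepsilon_k(\mathcal F)+\frac{1600\,n}{n-k}\rho_k(\mathcal F).$$

*Proof.* The first bound follows from $\Gamma_{n,l}\le\Gamma_{n,n}\le\inf_{\mathcal F}P_n+\Delta_n(\mathcal F)$. For the second, put $\mu:=\sqrt{k/n}$. Then $\mu\le1-l/n$, so $\Gamma_{n,l}\le\Gamma_{n,(1-\mu)n}$. Equivalently,

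$$(1-\mu)\Gamma_{n,l}\le\sup_f\big[(P-P_n)f-\mu Pf\big]-\sup_f\big[(P-P_n)f-Pf\big].$$

Applying (2.10) to both suprema gives

$$(1-\mu)\mathbb E\Gamma_{n,l}\le\mathbb E\Big(\inf_f\big[\mu P_kf+(1-\mu)Pf\big]-\mu\inf_fP_kf\Big)+800\rho_k(\mathcal F).$$

Restrict the first infimum to the $\gamma$-minimizers of $P_k$ and let $\gamma\downarrow0$. This shows that the expectation on the right is at most $(1-\mu)(\inf_{\mathcal F}P+\varepsilon_k(\mathcal F))$. Finally, $(1-\mu)^{-1}\le2n/(n-k)$. □

*Proof of Theorem 2.1.* Fix $m$ and drop it from the notation. Put $b(f):=-l^{-1}\sum_{l<j\le n}f(X_j)$. The definitions give the identity

$$\inf_{\mathcal F}P_n+R_{n,l}-\Gamma_{n,l}=\sup_f\Big[\frac1l\sum_{j\le l}r_jf(X_j)+b(f)\Big]-\sup_f\big[(P-P_l)f+b(f)\big].\tag{2.11}$$

Condition on $X_j$, $j>l$, so that $b$ is fixed. By (2.9) and the bound $\mathbb E|l^{-1}\sum_{j\le l}r_j|\le l^{-1/2}$, the conditional mean of (2.11) is at most $400\rho_l+l^{-1/2}$ in absolute value. Changing one pair $(X_j,r_j)$ with $j\le l$ changes (2.11) by at most $3/l$, and changes $\hat\rho_l$ by at most $2/l$. Hence, outside an event of probability at most $4e^{-2(t+1)^2}\le e^{-2t^2}$,

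$$\big|\inf_{\mathcal F}P_n+R_{n,l}-\Gamma_{n,l}\big|\le400\rho_l+4\sigma,\qquad|\hat\rho_l-\mathbb E\hat\rho_l|\le2\sigma.$$

By Lemma 2.4, the second bound implies $\rho_l\le K(\hat\rho_l+\sigma)$ and $\hat\rho_l\le\rho_l+2\sigma$.

Write $\Gamma_m:=\Gamma_{n_m,l_m}(\mathcal F_m)$. Choose first $K_1$ and then $K_2\ge1600$ large enough. With probability at least $1-\sum_me^{-2t_m^2}$, we then have for all $m$

$$\Gamma_m\le\inf_{\mathcal F_m}P_{n_m}+\mathcal E(m)\le\Gamma_m+K_2\big(\rho_{l_m}(\mathcal F_m)+\sigma_m\big).\tag{2.12}$$

By (2.4), the number $\gamma:=P_{n_{\hat m}}\hat f-\inf_{\mathcal F_{\hat m}}P_{n_{\hat m}}$ is at most $\delta$. On the event (2.12),

$$P\hat f\le\Gamma_{\hat m}+\frac{n_{\hat m}}{l_{\hat m}}\gamma\le P_{n_{\hat m}}\hat f+\mathcal E(\hat m)+\Big(\frac{n_{\hat m}}{l_{\hat m}}-1\Big)\delta\le\inf_m\big[\inf_{\mathcal F_m}P_{n_m}+\mathcal E(m)\big]+\bar\delta.$$

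This proves (2.5). On the same event,

$$P\hat f\le H:=\inf_m\big[\Gamma_m+K_2(\rho_{l_m}(\mathcal F_m)+\sigma_m)\big]+\bar\delta.$$

Changing one observation changes $\Gamma_m$ by at most $2/l_m$. So $\Gamma_m\le\mathbb E\Gamma_m+2t_m\sqrt{n_m}/l_m$ with probability at least $1-e^{-2t_m^2}$, and Lemma 2.5 gives (2.6).

For (2.7) we use the device of Koltchinskii (2001), Corollary 2.6. Replacing each $t_m$ by $t_m+y\sqrt{l_m}$, $y>0$, adds $K_1y$ to all the penalties, so (2.4) still holds for the same $\hat f$. Therefore

$$\mathbb P\{P\hat f>H+K_2y\}\le\sum_me^{-2t_m^2-2l_my^2}.$$

Integrate over $y$ and bound $\mathbb EH$ by Lemma 2.5. □

Taking $l=(n-k)/2$ in Lemma 2.5 shows that the learning curve of empirical minimization is nearly monotone.

**2.6. Corollary.** *If $\hat f_k,\hat f_n$ minimize $P_k,P_n$ on $\mathcal F$ and $k<n$, then*

$$\mathbb EP\hat f_n\le\mathbb EP\hat f_k+\frac{1600\,n}{n-k}\rho_k(\mathcal F).$$

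Exact monotonicity can fail (Loog, Viering and Mey (2019)). The following quantitative example shows that our remainder is needed.

**2.7. Proposition.** *For all large $n$ and all $1\le V\le n/2$, there are a class of $2^V$ functions and a distribution for which the minimizers $\hat f_k$, $k\le n$, are unique and*

$$\mathbb EP\hat f_n\ge\mathbb EP\hat f_k+\frac{V}{60n}\qquad\text{for all }n/2\le k<n.$$

*Proof.* Let $S:=\{0,\dots,V\}$, let $P\{i\}:=2/n$ for $i\ge1$, and let $\theta:=1+1/n$. For $J\subset\{1,\dots,V\}$ put

$$f_J:=\tfrac12\big[I_J+\theta(V-|J|)/n\big].$$

The minimizer of $P_k$ includes $i$ in $J$ exactly when $i$ has been observed fewer than $k\theta/n$ times. For $n/2\le k<n$ this means that $i$ has not been observed, which has probability at most $e^{-1}$. For $k=n$ it means that $i$ has been observed at most once, which has probability $3e^{-2}+o(1)$. Each inclusion adds $(2-\theta)/(2n)$ to the risk, and $(3e^{-2}-e^{-1})/2>1/60$. □

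If the sieve consists of this class alone, every penalty selects $\hat f_n$. Here $\rho_k\le V/k$. Thus, when $l$ is proportional to $n$ and $V/\sqrt n\to\infty$, the terms containing $\rho$ in (2.7) cannot be replaced by terms of smaller order, whatever the penalty.

We now bound $\rho_l$. The partition into one cell gives $\rho_n(\mathcal F)\le4\mathbb E\Delta_n(\mathcal F)+2n^{-1/2}$. So the choice $l_m=n_m$ recovers the oracle inequality of Koltchinskii (2001), up to constants, for every sieve. Usually $\rho_l$ is much smaller. For a finite class it is at most $l^{-1}\log\operatorname{card}\mathcal F$. For a $P$-Donsker class it is $o(l^{-1/2})$, by asymptotic equicontinuity. For VC-classes we have the following.

**2.8. Lemma.** *Let $\mathcal F=\{f_C:C\in\mathcal C\}$, where $\mathcal C$ has VC-dimension $V\in[1,n]$, and let $d:=V\log(en/V)$. There is a nonrandom partition $\Pi$ with $\log|\Pi|\le Kd$ such that $nP|h|\le d$ on $\mathcal D(\Pi)$ and*

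$$\mathbb P\Big\{\sup_{h\in\mathcal D(\Pi)}nP_n|h|>K(d+x)\Big\}\le e^{-x},\qquad x>0.$$

*In particular, $\rho_l(\mathcal F)\le Kd/l$ for all $l\le n$.*

*Proof.* By Haussler (1995), $\mathcal F$ is covered by at most $e(V+1)(2e/\epsilon)^V$ balls of radius $\epsilon$ in $L_1(P)$. The choice $\epsilon=V/(2n)$ gives $\Pi$.

The functions $|h|$ are indicators of sets $C\triangle C'$. By Sauer's lemma, these have at most $\Lambda:=(2en/V)^{2V}$ traces on $2n$ points. The relative deviation inequality (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) states that, with probability at least $1-e^{-x}$, all of them satisfy

$$P_n|h|\le P|h|+2\sqrt{P_n|h|\,(\log(4\Lambda)+x)/n}.$$

This gives the tail bound. The last claim follows from $lR_l(\mathcal D(\Pi))\le\sup_hnP_n|h|$. □

Inequality (1.3) is now (2.7) with $\delta=0$, $t_m=\sqrt{\log(em)}$ and $k=n-2l$. The proof of Theorem 2.1 also shows that any known upper bound on $\rho_{l_m}(\mathcal F_m)$, such as $Kd_m/l_m$, can replace $\hat\rho_{l_m}$ in (2.2) and $\rho_{l_m}$ in (2.3). The penalty then costs one additional empirical minimization per class.

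To see the size of the gain, let $X$ be uniform on $\lfloor\sqrt n\rfloor$ points, let $\mathcal C$ consist of all subsets, and let $Y$ be independent of $X$. Take $l=\lfloor n/4\rfloor$ and a fixed $t$.

- If $\mathbb P\{Y=1\}=1/2$, all rules have the same risk, so $\varepsilon_k=0$ and (2.3) is $O(n^{-1/2})$. By contrast, $\mathbb E\Delta_n\asymp n^{-1/4}$, and localization by excess risk does not reduce the class.
- If $\mathbb P\{Y=1\}=3/4$, then $\varepsilon_{n-2l}$ is exponentially small in $\sqrt n$, and (2.3) is again $O(n^{-1/2})$. The minimal empirical risk is $1/4+O_{\mathbb P}(n^{-1/2})$. So even the penalty $\mathbb E\Delta_n$, if it were known, would prefer a competing one-element class of risk $1/4+cn^{-1/4}$, for small $c>0$.

**3. Structural risk minimization under a margin condition.** The term $\sigma_m$ is at least $n_m^{-1/2}$, so Theorem 2.1 gives no fast rates. For classification we now remove this limitation.

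Let $\mathcal C_1,\dots,\mathcal C_N$ be classes with VC-dimensions in $[1,n]$, not necessarily nested, and let $1\le l\le n/8$. Using the same flips for all classes, define

$$\hat m:=\operatorname*{argmin}_{m\le N}\big[\nu(\mathcal C_m)-\tilde\nu(\mathcal C_m)+K_3d_m\big],\qquad\hat C:=\hat C_{\hat m,n}.\tag{3.1}$$

This is structural risk minimization with penalty $R_{n,l}+K_3d_m/l$. Let $C_*$ be a Bayes rule and $L_*:=L(C_*)$. Assume that, for some $B\ge1$ and $\alpha\in[0,1]$,

$$\mathbb P\{X\in C\triangle C_*\}\le B\,(L(C)-L_*)^\alpha\qquad\text{for all }C\in\textstyle\bigcup_m\mathcal C_m.\tag{3.2}$$

For $\alpha=0$ this is no restriction. The rule $C_*$ need not belong to any of the classes.

**3.1. Theorem.** *There are numerical constants $K_3,K$ such that, under (3.2), for all $\epsilon\in(0,1/2]$,*

$$\mathbb EL(\hat C)-L_*\le\min_{m\le N}\Big[(1+4\epsilon)\big(\mathbb EL(\hat C_{m,n-4l})-L_*\big)+\frac{Kd_m}{l}\Big]+K\Big(\frac{B\log(eN)}{\epsilon\,l}\Big)^{1/(2-\alpha)}.\tag{3.3}$$

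The rule (3.1) does not use $B$, $\alpha$ or $\epsilon$. For $l$ proportional to $n$, inserting the local Rademacher bounds on the risk of $\hat C_{m,n-4l}$ into (3.3) gives the known rates $(d_m/n)^{1/(2-\alpha)}$. Any better bound that holds for the particular distribution can be inserted as well. When $\alpha<1$ and $V_m=o(n)$, the term $d_m/n$ is of smaller order than those rates. When $\alpha=1$ it is of the same order, and we claim no gain in the rate.

Theorem 3.1 also gives first order optimality. Consider a sequence of problems, with $\epsilon\to0$, in which $m_n$ minimizes $\mathbb EL(\hat C_{m,n})$. Suppose that removing $4l$ observations changes the expected excess risk in $\mathcal C_{m_n}$ by a factor $1+o(1)$, and that both remainders in (3.3) are of smaller order than this excess risk. Then

$$\mathbb EL(\hat C)-L_*\le(1+o(1))\min_m\big(\mathbb EL(\hat C_{m,n})-L_*\big).$$

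**4. Proofs of the comparison inequalities and of the margin bound.** Put $T:=100$, $\eta:=2/T$ and $F(x):=T\log\sum_{i\le p}e^{x_i/T}$, so that

$$\max_ix_i\le F(x)\le\max_ix_i+T\log p.$$

For an integrable random vector $W$, let $\psi(x):=\mathbb EF(x+W)$ and $q(x):=\nabla\psi(x)$. Then $q(x)$ is a strictly positive probability vector, and

$$|\log q_i(x+y)-\log q_i(x)|\le\eta\|y\|_\infty.\tag{4.1}$$

Convexity and Jensen's inequality give

$$\sum_iq_i(x)y_i\le\psi(x+y)-\psi(x)\le T\log\sum_iq_i(x)e^{y_i/T}.\tag{4.2}$$

The functions $\partial_iF(x)=e^{(x_i-F(x))/T}$ are log-concave. Marginals of log-concave functions are log-concave (Prékopa (1973)), so each $q_i$ is log-concave when $W$ is Gaussian. For probability vectors write $h^2(q,u):=\sum_i(\sqrt{q_i}-\sqrt{u_i})^2$.

**4.1. Lemma.** *Let $W$ be Gaussian, possibly degenerate. Let $\xi\in[-1,1]^p$ be centered, and let $G$ be centered Gaussian with the same covariance. For all $z\in\mathbb R^p$ and all probability vectors $u$,*

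$$|\mathbb E\psi(z+\xi)-\mathbb E\psi(z+G)|\le T\,\mathbb Eh^2(q(z+\xi),u).$$

*Proof.* By shifting $W$ we may assume $z=0$. Take $\xi$ and $G$ independent. Write $q_i:=q_i(0)$ and $a_i(x):=\langle\nabla\log q_i(0),x\rangle$, so that $|a_i(x)|\le\eta\|x\|_\infty$ and $\sum_iq_ia_i(x)=0$. By log-concavity,

$$q_i(x)=q_ie^{a_i(x)-\kappa_i(x)},$$

where $\kappa_i$ is convex and nonnegative. Since $\sum_iq_i(x)=1$,

$$A(x):=\sum_iq_i\big(e^{a_i(x)}-1-a_i(x)\big)=\sum_iq_i(x)\big(e^{\kappa_i(x)}-1\big).$$

Both sums have nonnegative terms. Therefore

$$\sum_i|q_i(x)-q_i-q_ia_i(x)|\le2A(x),\qquad\sum_iq_i(x)\kappa_i(x)\le A(x).\tag{4.3}$$

Let $v_i:=\mathbb Ea_i(\xi)^2=\mathbb Ea_i(G)^2\le\eta^2$ and $v:=\sum_iq_iv_i$. For $|s|,|s'|\le1$ we have $\mathbb Ee^{a_i(sG+s'\xi)}\le e^{v_i/2}(1+v_i)\le1+2v_i$. Hence

$$\mathbb EA(sG+s'\xi)\le2v.\tag{4.4}$$

Let $\Theta$ be $\psi$ minus its second order Taylor polynomial at $0$. The difference to be estimated equals $\mathbb E\Theta(\xi)-\mathbb E\Theta(G)$, and $\partial_i\Theta(x)=q_i(x)-q_i-q_ia_i(x)$. By (4.3) and (4.4),

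$$|\mathbb E\Theta(\xi)|\le2\int_0^1\mathbb EA(s\xi)\,ds\le4v.$$

Let $\partial_y$ denote the derivative in direction $y$. Gaussian integration by parts gives $\mathbb E\Theta(G)=\int_0^1s\,\mathbb E\,\partial_\xi^2\Theta(sG)\,ds$, and

$$\partial_y^2\Theta(x)=\sum_iy_i\big[(q_i(x)-q_i)a_i(y)-q_i(x)\partial_y\kappa_i(x)\big].$$

Let $\|y\|_\infty\le1$. Since $\kappa_i$ is convex and nonnegative, $|\partial_y\kappa_i(x)|\le\kappa_i(x+y)+\kappa_i(x-y)$. By (4.1), $q_i(x)\le2q_i(x\pm y)$. Thus (4.3) yields

$$|\partial_y^2\Theta(x)|\le\sum_iq_i|a_i(x)a_i(y)|+2\eta A(x)+2A(x+y)+2A(x-y).$$

At $x=sG$, $y=\xi$, the right side has mean at most $10v$. So $|\mathbb E\Theta(G)|\le5v$, and the left side of the lemma is at most $9v$.

It remains to bound the right side from below. By (4.1), $|a_i(\xi)-\kappa_i(\xi)|\le\eta$. Therefore

$$\mathbb Eh^2(q(\xi),u)\ge\sum_i\operatorname{Var}\sqrt{q_i(\xi)}\ge\frac{e^{-\eta}}4\sum_iq_i\operatorname{Var}\big(a_i(\xi)-\kappa_i(\xi)\big)\ge\frac15\Big(v-2\eta\sum_iq_i\mathbb E\kappa_i(\xi)\Big).$$

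By (4.1), (4.3) and (4.4), the last sum is at most $4v$. Hence $\mathbb Eh^2(q(\xi),u)\ge v/10$. □

*Proof of Lemma 2.2.* Let $G_k$ be independent centered Gaussian vectors with the covariances of the $\xi_k$. For $0\le k\le n$ put $\psi_k(x):=\mathbb EF(x+G_{k+1}+\dots+G_n)$ and

$$U_k^+(x):=\inf_u\psi_k(x-T\log u),\qquad U_k^-(x):=\sup_u\psi_k(x+T\log u).$$

Here $u$ runs over strictly positive probability vectors, and operations on vectors act coordinatewise. We claim that

$$\mathbb EU_k^+(x+\xi_k)\le U_{k-1}^+(x),\qquad\mathbb EU_k^-(x+\xi_k)\ge U_{k-1}^-(x).\tag{4.5}$$

For the first inequality, fix $u$ and let $z:=x-T\log u$. Given $y$, put $q:=\nabla\psi_k(z+y)$ and $\beta:=\sum_i\sqrt{q_iu_i}=1-h^2(q,u)/2$. Use the probability vector $\sqrt{qu}/\beta$ in the definition of $U_k^+$. The upper bound in (4.2) gives

$$U_k^+(x+y)\le\psi_k(z+y)+2T\log\beta\le\psi_k(z+y)-Th^2(q,u).$$

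By Lemma 4.1, $\mathbb EU_k^+(x+\xi_k)\le\mathbb E\psi_k(z+G_k)=\psi_{k-1}(z)$. Now take the infimum over $u$.

For the second inequality, let $z:=x+T\log u$ and use $q:=\nabla\psi_k(z+y)$ in the definition of $U_k^-$. The lower bound in (4.2) gives

$$U_k^-(x+y)\ge\psi_k(z+y)+T\sum_iq_i\log(q_i/u_i)\ge\psi_k(z+y)+Th^2(q,u).$$

Apply Lemma 4.1 and take the supremum over $u$. This proves (4.5).

Since $U_n^-(x)\le\max_ix_i\le U_n^+(x)$, iterating (4.5) shows that

$$U_0^-(b)\le\mathbb E\max_i(b_i+Z_i)\le U_0^+(b).$$

Taking $u$ uniform, we see that the middle term is within $T\log p$ of $\psi_0(b)$. So is the expected Gaussian maximum. □

*Proof of Lemma 2.4.* The first inequality is immediate. For the second, put $u:=4\mathbb E\hat\rho_l+4l^{-1/2}$, so that $lu\ge4$. The event $E:=\{\hat\rho_l<u\}$ has probability at least $3/4$. On $E$ there is a partition $\hat\Pi$ with $|\hat\Pi|\le e^{lu}$ and $\mathbb E_rR_l(\mathcal D(\hat\Pi))\le u$.

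Suppose that a cell of $\hat\Pi$ contains $\lceil e^{lu}\rceil$ functions $f_i$ with $P_l(f_i-f_{i'})^2\ge Du$ for $i\ne i'$. Sudakov's inequality states that $p$ centered jointly Gaussian variables at mutual $L_2$-distances at least $a$ have expected maximum at least $ca\sqrt{\log p}$ (Ledoux and Talagrand (1991), Theorem 3.18). Together with Lemma 2.2, it gives

$$lu\ge\mathbb E_r\max_i\sum_{j\le l}r_jf_i(X_j)\ge(c\sqrt D-400)\,lu.$$

Fix a numerical $D\ge20$ for which this is impossible. Then, on $E$, every subset of $\mathcal F$ with squared $L_2(P_l)$-distances at least $Du$ has at most $e^{2lu}$ elements.

Next suppose that $\mathcal F$ contains $\lfloor e^{2lu}\rfloor+1$ functions with squared $L_2(P)$-distances at least $2Du$. By Chernoff's bound, all their squared empirical distances are at least $Du$, except with probability at most $e^{4lu-Dlu/4}<1/4$. This contradicts $\mathbb P(E)\ge3/4$. Hence there is a nonrandom partition $\Pi$ with $|\Pi|\le e^{2lu}$ and $Ph^2\le8Du$ on $\mathcal D(\Pi)$.

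Put $\omega:=\mathbb ER_l(\mathcal D(\Pi))$ and $\hat s^2:=\sup_{h\in\mathcal D(\Pi)}P_lh^2$. By (2.8) and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12), $\mathbb E\hat s^2\le8Du+8\omega$.

On $E$, choose a representative in each cell of the common refinement of $\Pi$ and $\hat\Pi$, and let $\bar f$ be the representative of $f$. For $f,g$ in one cell of $\Pi$, write

$$f-g=(f-\bar f)+(\bar f-\bar g)+(\bar g-g).$$

The outer terms belong to $\mathcal D(\hat\Pi)$. The middle term belongs to a symmetric subset of $\mathcal D(\Pi)$ with at most $e^{6lu}$ elements. The maximal inequality for finitely many subgaussian variables gives, on $E$,

$$\mathbb E_rR_l(\mathcal D(\Pi))\le2u+\hat s\sqrt{12u}.$$

By Markov's inequality, $\hat s^2\le32(Du+\omega)$ with probability at least $3/4$. By bounded differences, $\mathbb E_rR_l(\mathcal D(\Pi))\ge\omega-u$ with probability at least $3/4$. These two events and $E$ have a common point, so

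$$\omega\le3u+\sqrt{384\,u(Du+\omega)}.$$

Thus $\omega\le Ku$, and $\rho_l\le\omega+2u\le Ku$. □

For Theorem 3.1 we need a version of Lemma 2.2 that holds with high probability and accounts for the variances. Putting the variances into the offset is an idea found in Samson (2007).

**4.2. Lemma.** *Let each of $Z,Z'$ be a sum of independent centered vectors in $[-2,2]^p$; the two sums may depend on each other. Suppose that $\operatorname{Cov}Z'-\operatorname{Cov}Z$ is positive semidefinite, and let $w_i:=\operatorname{Var}Z_i'$. For $b\in\mathbb R^p$, $0<s\le1/2$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$\max_i(b_i+Z_i-2sw_i)\le\max_i(b_i+Z_i')+K\log p+4x/s.$$

*Proof.* First let $\xi_1,\dots,\xi_n$ be as in Lemma 2.2, and let $v^{(k)}$ be the vector of variances of $\xi_k$. Put $\phi_k(z):=\mathbb EF(z+\xi_{k+1}+\dots+\xi_n)$. Fix $z$ and $|\lambda|\le1/2$, and let $q:=\nabla\phi_k(z)$ and $\zeta:=\phi_k(z+\xi_k)-\phi_k(z)$. Then $|\zeta|\le1$, and (4.1) gives $\mathbb E\zeta^2\le e^{2\eta}\langle q,v^{(k)}\rangle$. Hence

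$$\mathbb Ee^{\lambda\zeta}\le\exp\big\{\lambda\mathbb E\zeta+\lambda^2e^{2\eta}\langle q,v^{(k)}\rangle\big\}.$$

Also by (4.1),

$$\lambda\big[\phi_k(z+\xi_k-2\lambda v^{(k)})-\phi_k(z+\xi_k)\big]\le-2\lambda^2e^{-2\eta}\langle q,v^{(k)}\rangle.$$

Since $e^{4\eta}\le2$, we get $\mathbb E\exp\{\lambda\phi_k(z+\xi_k-2\lambda v^{(k)})\}\le\exp\{\lambda\phi_{k-1}(z)\}$. Iteration yields

$$\mathbb E\exp\Big\{\lambda F\Big(z+\sum_k\xi_k-2\lambda\sum_kv^{(k)}\Big)\Big\}\le\exp\Big\{\lambda\,\mathbb EF\Big(z+\sum_k\xi_k\Big)\Big\}.$$

Take $z=(b-sw)/2$. Apply this bound to $Z/2$ with $\lambda=s$, and to $Z'/2$ with $\lambda=-s$. By Markov's inequality and $\operatorname{Var}Z_i\le w_i$, each of the following holds with probability at least $1-e^{-x}$:

$$\max_i(b_i+Z_i-2sw_i)\le\mathbb E\max_i(b_i-sw_i+Z_i)+2T\log p+2x/s,$$

$$\mathbb E\max_i(b_i-sw_i+Z_i')\le\max_i(b_i+Z_i')+2T\log p+2x/s.$$

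Adding an independent centered Gaussian vector cannot decrease an expected maximum. So, by Lemma 2.2, the first expectation exceeds the second by at most $K\log p$. □

*Proof of Theorem 3.1.* Put $\tau:=(B\log(eN)/(\epsilon l))^{1/(2-\alpha)}$. We may assume $\tau\le1$. Let $\mathcal G_m:=\{f_C-f_{C_*}:C\in\mathcal C_m\}$, and let $\hat g_m\in\mathcal G_m$ correspond to $\hat C_{m,n}$. Each $g\in\mathcal G_m$ satisfies $|g|\le1$, $0\le Pg\le1$ and $Pg^2\le B(Pg)^\alpha$. Define

$$b(g):=-\sum_{l<j\le n}g(X_j,Y_j),\qquad Q_m:=\sup_{g\in\mathcal G_m}\Big[\sum_{j\le l}r_jg(X_j,Y_j)+b(g)\Big]+nP_n\hat g_m.$$

The difference between $Q_m$ and $\nu(\mathcal C_m)-\tilde\nu(\mathcal C_m)$ does not depend on $m$. So $\hat m$ minimizes $Q_m+K_3d_m$.

We first bound $Q_m$ from below. Let $g_1,\dots,g_p$ correspond to representatives of the cells in Lemma 2.8. Conditionally on the examples with $j>l$, apply Lemma 4.2 with

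$$Z_i=l(P-P_l)g_i,\qquad Z_i'=\sum_{j\le l}r_jg_i(X_j,Y_j),\qquad b_i=b(g_i),\qquad s=\frac{\epsilon\tau^{1-\alpha}}{2B}.$$

The difference of the covariances has entries $l\,Pg_i\,Pg_{i'}$, so it is positive semidefinite. Moreover $b_i+Z_i=lPg_i-nP_ng_i$, and

$$2sw_i\le\epsilon l\,\tau^{1-\alpha}(Pg_i)^\alpha\le\epsilon l(\tau+Pg_i).$$

Thus, with probability at least $1-2e^{-x}$,

$$\max_i\big[(1-\epsilon)lPg_i-nP_ng_i\big]\le Q_m-nP_n\hat g_m+Kd_m+l\tau+4x/s.$$

Use Lemma 2.8 to pass from the representative of $\hat g_m$ to $\hat g_m$ itself. With probability at least $1-3e^{-x}$,

$$(1-\epsilon)lP\hat g_m\le Q_m+K_3d_m+l\tau+Kx/s.$$

This fixes the numerical constant $K_3$. Note that $1/s=2l\tau/\log(eN)$. Replace $x$ by $x+\log(3N)$, take a union bound over $m$ and integrate over $x$. The definition of $\hat m$ then gives

$$(1-\epsilon)\,l\,\mathbb EP\hat g_{\hat m}\le\min_m\big[\mathbb EQ_m+K_3d_m\big]+Kl\tau.\tag{4.6}$$

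It remains to bound $\mathbb EQ_m$ from above. Let $r:=\sum_{j\le l}r_j$. Then

$$rPg\le\epsilon lPg+(r-\epsilon l)_+,\qquad\mathbb E(r-\epsilon l)_+\le\frac{\mathbb Er^2}{4\epsilon l}=\frac1{4\epsilon}\le l\tau.$$

Use this to center the Rademacher sum in $Q_m$. Then apply (2.9) conditionally on the examples with $j>l$, with offset $b(g)/l+\epsilon Pg$. Subtracting $f_{C_*}$ from all functions adds only a common centered term to each process, so (2.9) applies to $\mathcal G_m$. With $\mathcal F_m:=\{f_C:C\in\mathcal C_m\}$ and Lemma 2.8, we get

$$\frac{\mathbb EQ_m}{l}\le\mathbb E\sup_{g\in\mathcal G_m}\Big[(1+\epsilon)Pg-\frac nlP_n(g-\hat g_m)\Big]+\frac{Kd_m}l+\tau\le(1+\epsilon)\big(\mathbb E\Gamma_{n,2l}(\mathcal F_m)-L_*\big)+\frac{Kd_m}l+\tau.$$

By Lemmas 2.5 and 2.8 with $k=n-4l\ge n/2$,

$$\mathbb E\Gamma_{n,2l}(\mathcal F_m)\le\mathbb EL(\hat C_{m,n-4l})+Kd_m/l.$$

Insert these bounds into (4.6) and use $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. □
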